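# Learning Across Alternatives While Searching

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends Adam's reservation price rule for search with learning and recall to alternatives that are informative about each other. Search opportunities are finite in number, and reservation prices look ahead within each alternative. Independence is replaced by a substitutes condition: roughly, an offer from one alternative, once in hand, must not raise the option value of another. Under this condition the rule stops optimally. Its loss against the best adaptive strategy is at most an expected discounted *spillover*, the amount by which good offers lift the prices of other alternatives above the price at which the rule was searching. The rule is thus exactly optimal when the spillover vanishes, which happens on an open set of dependent distributions. Suppose also that offers are bounded above, and that there is no discounting or the outside option is nonnegative. Then the rule's shortfall from the upper bound is at most 3.146… times the optimal shortfall. Both bounds are sharp.

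**JEL-Class.No.:** D81, D83

**Keywords:** Optimal Search, Learning, Dependent Alternatives, Reservation Prices

## 1 Introduction

A searcher who learns from her offers rarely learns about one alternative only. A worker who is turned down by a bank revises her view of banking, but she also suspects that the whole labor market is slack. A buyer who visits one estate agent sees houses that are listed with other agents too.

Adam [1] solved a search problem with learning that excludes such inferences. He assumed that the alternatives are independent and that reservation prices fall as offers accumulate. It is then optimal to sample the alternative with the highest current reservation price until some offer beats all prices. He showed by example that this can fail for dependent alternatives, and he asked for conditions under which it survives. This paper gives such conditions and determines how much the rule can lose.

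The answer is simplest when Adam's condition of falling prices holds for offers from all alternatives. Then only the offer that ends search matters. Ask how far this offer lifts the price of some other alternative above the price of the alternative just sampled. The expected discounted excess bounds the loss of the rule. If the excess is zero, the rule is optimal, however much the rejected offers have changed the prices and their ranking.

Theorem 1 proves this in a more general form, for finitely many search opportunities and under a substitutes condition, A2 below. That condition covers falling prices, and it also covers independent alternatives with arbitrary learning within each of them. Adam's theorem is a special case. So is its version with infinitely many opportunities, provided expected search costs are finite (Proposition 1).

Theorem 2 gives a guarantee that holds however large the spillover is. It assumes A2, offers bounded above, and either no discounting or a nonnegative outside option. In undiscounted search for a low price, it says that the rule pays at most 3.146… times the optimal expected total of price and search costs. No smaller constant is valid under A2.

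Three lines of earlier work are closely related.

The first treats independent alternatives. Weitzman [16] solved the case without learning, and Rosenfield and Shapiro [11] justified myopic stopping with learning. Forward-looking indices remove the need for falling prices (Gittins and Jones [7], Glazebrook [8], Whittle [17]). Vu, Choi, Ravindran and Fu [13] give an explicit treatment of undiscounted search. I claim no novelty for the independent case.

The second obtains exact results with some dependence. In Keller and Oldale [10] and Zhang [18], common components are inspected before the options that share them. Wang [14] assumes conditionally independent information. Choi [4] gives a test for an index rule to be optimal for all cost vectors at once, stated in terms of optimal continuation strategies. My optimality condition concerns given costs and, once A2 is known, is read off the prices along the rule's own path.

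The third bounds losses under general dependence. Vu et al. [13] bound the loss of the updated index rule by changes in the values of the alternatives not sampled. Theorem 1 charges nothing for changes that leave those alternatives below the current price. For price search, following Chawla et al. [3], Gergatsouli and Tzamos [6] obtain a factor 5.828 for the fully updated rule and 4.428 for a partially updated one. Bansal, Huang and Zhu [2] obtain 4 with a different algorithm. These three factors need no assumption on the dependence, but they compare only with strategies whose sampling order is fixed in advance. Theorem 2 needs A2 and compares with all strategies.

Section 2 describes the model and Section 3 recalls the independent benchmark. Section 4 states the results and Section 5 discusses their limits. Proofs are in the appendix.

## 2 The Model

There are boxes of $I$ colors, each color being a search alternative. The boxes of a color are opened one after another. There are finitely many boxes, except in Proposition 1.

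Opening an $i$-box costs $c^i\ge0$ and causes a delay with discount factor $\beta^i\in(0,1]$, where $c^i>0$ or $\beta^i<1$. The box reveals an *outcome*, consisting of an offer and possibly some further signal. Offers have finite means, and the outcomes of all boxes have an arbitrary joint distribution. In Adam's model this distribution is a product over colors, each factor being generated by a Bayesian or ad-hoc learning rule.

A history $h$ lists the outcomes seen so far for each color, and $hx$ is $h$ with one more outcome $x$. I write $\vee$ and $\wedge$ for maximum and minimum. In such expressions an outcome stands for its offer. Statements about histories are meant almost surely, for fixed regular conditional distributions.

Let $y(h)$ be the maximum of the offers in $h$ and an outside option $x^0$. After $n$ steps, let $h_n$ be the history, $y_n=y(h_n)$, $D_n$ the product of the discount factors incurred, and $C_n=\sum_{m\le n}D_{m-1}c_m$ the discounted cost, where $c_m$ is the cost of the $m$-th box. A strategy $S$ may base each decision on everything observed. If it stops after $\tau$ steps, its payoff is
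$$V(S)=E[D_\tau y_\tau-C_\tau].$$
Let $V^*=\sup_S V(S)$.

## 3 Benchmark: Independent Alternatives

For a searcher who holds $z$, the gain from opening exactly one more $i$-box is
$$Q^i(h,z)=\beta^iE[z\vee x\mid h]-c^i-z,$$
where $x$ is the outcome of that box. The *myopic reservation price* $R^i(h)$ is the unique zero of the nonincreasing function $Q^i(h,\cdot)$. It is $-\infty$ if no $i$-box is left.

Adam's assumption A1 is
$$R^i(hx)\le R^i(h)\vee x\tag{1}$$
for outcomes $x$ of color $i$. His Theorem 1 states that, under A1 and independence of the colors, it is optimal to sample a color with the highest $R^i$ as long as that price exceeds $y$, and to stop otherwise.

The following problem lies outside that theorem.

**Example 1.** There are three boxes, each offering 100 (a success) or 0. There is no discounting and $x^0=0$. The market is good or bad with equal probability, and the boxes are independent given its state.

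| Box | Cost | Success probability if good | Success probability if bad |
|---|---|---|---|
| Red | 10 | 0.8 | 0.2 |
| Green | 20 | 0.8 | 0.2 |
| Blue | 22 | 0.6 | 0.4 |

The initial prices are 80, 60 and 56. A red failure is much worse news for green than for blue, and it reverses their ranking. Searching until the first success costs 27.48 in the order red, green, blue and 26.6 in the order red, blue, green. I return to this example in Section 4.3.

## 4 Optimal Strategy with Dependent Alternatives

### 4.1 The Reservation Prices

Consider a searcher who knows $h$, holds $z$ in place of $y(h)$, and may open only $i$-boxes. Write her optimal payoff as $z+U^i(h,z)$, and call $U^i$ the *option value* of color $i$. It is zero if no $i$-box is left. Otherwise
$$z+U^i(h,z)=\max\Big\{z,\ -c^i+\beta^iE\big[z\vee x+U^i(hx,z\vee x)\mid h\big]\Big\}.\tag{2}$$
The function $U^i(h,\cdot)$ is nonnegative, continuous and nonincreasing.

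The *reservation price* of color $i$ is its Gittins index,
$$G^i(h)=\inf\{z:U^i(h,z)=0\}.$$
It uses the information from all colors but looks ahead within color $i$ only.

If A1 holds, then $G^i=R^i$. Indeed, $U^i\ge Q^i>0$ for $z<R^i(h)$, while (1) and backward induction in (2) give $U^i=0$ for $z\ge R^i(h)$. Put $M(h)=y(h)\vee\max_iG^i(h)$.

### 4.2 Learning Rules

Say that $(h',z')$ *follows* $(h,z)$ if $h'$ arises from $h$ by adding any number of outcomes, possibly none, and $z'$ is the maximum of $z$ and the added offers.

**Assumption A2.** If $G^i(h)\le z$ and $(h',z')$ follows $(h,z)$, then
$$U^i(h'x,\,z'\vee x)\le U^i(h',z')\tag{3}$$
for every further outcome $x$ of a color other than $i$.

An outcome of another color may be good news about $i$. It must only come with an offer high enough to keep the option value of $i$ from rising. No restriction is placed on what a color reveals about itself.

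Repeated use of (3) gives the following consequence of A2:
$$G^i(h)\le z\ \Longrightarrow\ G^i(h')\le z'\quad\text{if $(h',z')$ follows $(h,z)$ and no $i$-box was added.}\tag{4}$$

Clearly A2 holds if (3) holds for all $h'$ and $z'$. It also holds under the direct extension of Adam's condition:

**Assumption A1\*.** Inequality (1) holds for every $i$ and for outcomes $x$ of every color.

Under A1\*, the premise of A2 gives $R^i(h')\le z'$ and $R^i(h'x)\le z'\vee x$. Both sides of (3) are then zero.

Here are four classes of problems satisfying A2.

i. *Independent colors*, with any learning rule within each. Here $U^i(hx,\cdot)=U^i(h,\cdot)$ for outcomes of other colors, and (3) follows from monotonicity in $z$.

ii. *A common market state.* Each box offers $v>0$ or 0. Given a real parameter $\theta$, the boxes are independent, with success probabilities $p^i(\theta)$ that are nondecreasing in $\theta$. A failure lowers the posterior in the likelihood ratio order and hence lowers every $R^i$. A success is at least as high as every $R^i$. So A1\* holds.

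iii. *A common Dirichlet process* for all offers, with costs and delays that differ by color. For $z\ge x$, observing $x$ multiplies the expected excess of the next offer over $z$ by a factor below one. So A1\* holds.

iv. *Overlapping listings.* There are finitely many independent public offers. Each box displays a fixed subset of them and one private offer, and the searcher may take any displayed offer. Private offers have any joint law within a color, and are independent across colors and of the public offers. An outcome $x$ of another color affects $i$ only by disclosing public offers that are at most $x$. A searcher who holds $z\vee x$ at $h$ can act as if those offers had the disclosed values, and she earns at least as much as she would at $hx$. Hence $U^i(hx,z\vee x)\le U^i(h,z\vee x)\le U^i(h,z)$.

### 4.3 Results

Let $S^*$ be the following rule, with any measurable tie-breaking. Under A1 it is Adam's rule.

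**Step 1** Compute the prices $G^i$ from all outcomes observed so far.

**Step 2** If none of them exceeds the best offer $y$, accept $y$.

**Step 3** Otherwise open a box of a color with the highest price and return to Step 1.

Under A2 the steps of $S^*$ divide into *runs*. Suppose that a run starts at $h$ with color $j$. Its *level* is $L=G^j(h)=M(h)$, and the other colors are its *rivals*. The run goes on as long as the updated price $G^j$ exceeds $L\vee y$. By (4), no rival's price exceeds $L\vee y$ during this time, so $S^*$ does stay with $j$.

When the run ends, all prices are at most $L\vee y$. If $y>L$, the run has *succeeded* and search stops. Otherwise it has *failed*, and either search stops or a new run starts at a level of at most $L$.

Let $\tau$ be the number of boxes that $S^*$ opens. Let $j_n$ be the color of the $n$-th box and $L_n$ the level of its run. Define the *spillover*
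$$\delta_n=\Big(\max_{i\ne j_n}G^i(h_n)-L_n\Big)^+ .$$
By (4),
$$0\le\delta_n\le (y_n-L_n)^+.\tag{5}$$
Terms indexed by $\tau$ in the bounds below are read as zero if $\tau=0$.

**Theorem 1.** *Let A2 hold.*

*(i) At any history, stopping is optimal if and only if $y\ge\max_iG^i$.*

*(ii) The loss of $S^*$ against the best strategy satisfies*
$$V^*-V(S^*)\le\Delta:=E\Big[\sum_{n=1}^{\tau-1}(D_n-D_{n+1})\,\delta_n+D_\tau\delta_\tau\Big].$$
*In particular, $S^*$ is optimal if the spillovers along its own path are zero.*

With independent colors, a run leaves the rivals' prices unchanged, so $\Delta=0$. This gives Adam's theorem and the index theorem for independent alternatives. For Adam's rule under dependence, the statement reads as follows.

**Corollary 1.** *Under A1\*,*
$$V^*-V(S^*)\le E\Big[D_\tau\Big(\max_{i\ne j_\tau}R^i(h_\tau)-R^{j_\tau}(h_{\tau-1})\Big)^+\Big].$$
*Hence Adam's rule is optimal if the last offer never lifts the price of another color above the price at which the last box was opened.*

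**Example 1 (continued).** The example belongs to class ii. The relevant prices are:

| History | Red | Green | Blue |
|---|---|---|---|
| Start | **80** | 60 | 56 |
| Red succeeds | – | 70.6 | 60.7 |
| Red fails | – | 37.5 | **50** |
| Red fails, blue succeeds | – | 45 | – |
| Red and blue fail | – | **30** | – |

A red success leaves both rivals below 80, and a blue success leaves green below 50. The spillovers vanish, so the order red, blue, green is optimal. These comparisons are strict, as are the inequalities in A1\*. The rule is therefore optimal for every joint distribution on $\{0,100\}^3$ close enough to this one.

When spillovers are present, they cannot be large relative to what the rule spends or earns.

**Corollary 2.** *Under A2 and without discounting, $V^*-V(S^*)$ is at most the expected search cost of $S^*$. Under A1\*, with all $c^i=0$ and $x^0\ge0$, we have $V(S^*)\ge V^*/2$.*

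The second theorem measures the rule against the optimum itself. Let $\rho=3.146\ldots$ be the root above 1 of
$$\rho=2+\ln\rho .$$

**Theorem 2.** *Let A2 hold, and let $x^0$ and all offers be at most $\bar x$. Suppose that $x^0\ge0$ or that there is no discounting. Then*
$$\bar x-V(S^*)\le\rho\,(\bar x-V^*).$$
*The constant $\rho$ cannot be lowered, even with two colors, two possible offers and no discounting.*

For price search, let offers be negative prices and take $\bar x=0$. The shortfall $\bar x-V(S)$ is then the expected price paid plus the expected search cost.

### 4.4 Why Only the Last Offer Matters

Assume A1\* and no discounting, and let $j$ have the highest price $L$. Take any strategy and move the next $j$-box to the front. Stop if its offer beats $L$, and resume the old strategy otherwise.

Measured against $L$, opening this box now breaks even. Opening it later can do no better, because poor offers from rivals do not raise its price. What the change gives up is the search among the rivals in those states where the $j$-box holds an offer above $L$. Given that offer, the rivals are worth at most $L+\delta$ to a searcher who can fall back on $L$. So the change costs at most $E\delta$.

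The appendix makes this argument precise for runs of any length and with discounting.

## 5 Limitations and Extensions

The bound of Theorem 1 is attained.

**Example 2.** There is one red and one green box, each offering 1 or 0, with $x^0=0$ and no discounting. Red succeeds with probability $p>0$ and green with probability $q\in(p,1)$. Green succeeds whenever red does. Let the costs satisfy
$$c^r/p<c^g/q,\qquad (1-p)c^g\le q-p.$$
A failure of either box lowers the price of the other, so A1\* holds. The rule opens red first and earns $q-c^r-(1-p)c^g$. Opening only green earns $q-c^g$, which is higher by $c^r-pc^g$.

A red success raises green's price to $1-c^g$, against a level of $1-c^r/p$. Hence $\Delta=(c^r-pc^g)^+$. The loss therefore equals $\Delta$ throughout this family, and the rule is optimal exactly when the spillover vanishes.

Now take $q=2p$, $c^r=p/2$ and $c^g=p/(1-p)$. The rule stops after the red box. Its loss divided by its search cost is $1-2p/(1-p)$, which tends to 1 as $p\to0$. So the first bound of Corollary 2 is sharp too.

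Outside this family a vanishing spillover is sufficient for optimality but need not be necessary. It is also a demanding condition when two dependent alternatives have almost equal prices.

Some assumption like A2 is indispensable for Theorem 2, because a box may serve as a signpost (cf. [3]). Take $m$ boxes of different colors and cost 1, without discounting. One of them, chosen uniformly, offers 0. The others and the outside option offer $-H$, where $H>m+1$. Add a box of cost 1 that offers $-H$ and names the good box. The rule never opens it and has shortfall $(m+1)/2$, while a shortfall of 2 is attainable.

Finally, Corollary 1 does not need finitely many boxes. A strategy that never stops is understood to receive no offer.

**Proposition 1.** *Allow infinitely many boxes and let A1\* hold. If Adam's rule has finite expected discounted cost, then the bound of Corollary 1, with the integrand read as zero on $\{\tau=\infty\}$, holds against every strategy with finite expected discounted cost.*

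## 6 Conclusions

Under A2, learning across alternatives leaves the stopping step of the reservation price rule optimal. It can harm the sampling step only when a good offer lifts another alternative above the level at which the rule was searching. Theorem 1 bounds this harm exactly in the worst case, and Theorem 2 limits it to a sharp constant factor when offers are bounded and either there is no discounting or the outside option is nonnegative.

The example that attains $\rho$ satisfies A2 but not A1\*. I have not determined the best constant under A1\* alone.

## 7 Appendix

The levels of the runs are the prevailing charges of Weber [15]. Moving a run to the front is the interchange device of Gittins and Jones [7] and of Varaiya, Walrand and Buyukkoc [12]. Comparing strategies level by level, as in Theorem 2, goes back to Feige, Lovász and Tetali [5] and is used in [6]. Running the competing strategy after a history of the greedy one follows Golovin and Krause [9].

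For a fixed plan of opening $i$-boxes, the payoff is a function of $z$ with slope between 0 and 1. Hence $U^i(h,\cdot)$ is continuous and nonincreasing, and the second entry of the maximum in (2) is continuous in $z$.

Suppose that an $i$-box is left. That entry exceeds $z$ for $z<R^i(h)$. For $z\ge0$ it exceeds $z$ by at most $-c^i-(1-\beta^i)z+E[(x^{\max}-z)^+\mid h]$, where $x^{\max}$ is the best remaining $i$-offer. This is negative for large $z$. So $G^i(h)$ is finite, and by continuity both entries in (2) are equal at $z=G^i(h)$.

Throughout the lemmas A2 is assumed.

**Lemma 1.** *Let $J$ be a set of colors with $G^i(h)\le z$ for all $i\in J$. Start at $h$ any strategy that opens only colors in $J$, and let $(h_n,z_n)$ be the pairs following $(h,z)$. With discounting and costs counted from $h$,*
$$X_n=D_n\Big(z_n+\sum_{i\in J}U^i(h_n,z_n)\Big)-C_n$$
*is a supermartingale with $X_0=z$.*

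**Proof.** Let step $n+1$ open color $k$. By (2),
$$-c^k+\beta^kE\big[z_{n+1}+U^k(h_{n+1},z_{n+1})\mid h_n\big]\le z_n+U^k(h_n,z_n).$$
For $i\in J\setminus\{k\}$, A2 and $U^i\ge0$ give $\beta^kU^i(h_{n+1},z_{n+1})\le U^i(h_n,z_n)$. Add these inequalities and multiply by $D_n$. ■

In the next two lemmas, a run starts at $h$ with color $j$ and level $L$. Write $\beta=\beta^j$ and $c=c^j$. Let $\nu$ be the length of the run. After $k$ of its boxes, let $h^k$ be the history, $z^k=L\vee y(h^k)$, and $\delta^k$ the spillover, with $\delta^0=0$. Note that $\nu$ is a stopping time for the $j$-outcomes alone.

**Lemma 2.** *We have*
$$E\Big[\beta^\nu z^\nu-c\sum_{k=0}^{\nu-1}\beta^k\ \Big|\ h\Big]=L.\tag{6}$$
*Moreover, if $S^*$ does not stop at once,*
$$E[C_\tau]=E\Big[D_\tau(y_\tau-L_\tau)^+-\sum_{n=1}^\tau(D_{n-1}-D_n)L_n\Big].\tag{7}$$

**Proof.** At $z=L$, opening the first box is optimal in (2) and has value $L$. Afterwards the run continues exactly when $U^j(h^k,z^k)>0$, which is also optimal. This proves (6).

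For (7), write $z^\nu=L+(y(h^\nu)-L)^+$ in (6), multiply by the discount factor at the start of the run, and sum over runs. The positive part can be nonzero only in the last run. ■

**Lemma 3.** *Let $S$ be any strategy starting at $h$. Let $S'$ first carry out the run and stop if it succeeds. If the run fails, $S'$ imitates $S$ from its beginning, reusing the $\nu$ known $j$-outcomes without cost or delay, and stops when $S$ does. Then, conditionally on $h$,*
$$V(S)-V(S')\le E\Big[\sum_{k=0}^{\nu-1}\beta^k(1-\beta)\,\delta^k+\beta^\nu\delta^\nu\Big].$$

**Proof.** Use the same outcomes for both strategies, and count discounting and costs from $h$. Let $F$ be the event that the run fails. Let $\sigma$ be the first time at which $S$ stops or has opened $\nu$ boxes of color $j$. This is a stopping time for $S$.

After $n\le\sigma$ steps of $S$, define:

- $g_n$, the history, and $Z_n=L\vee y(g_n)$;
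- $k_n$, the number of $j$-boxes opened;
- $B_n$, the product of the discount factors of the rival boxes opened, so that $D_n=\beta^{k_n}B_n$;
- $w_n$, the maximum of $L$ and the rival offers.

Put $a_n=B_nw_n-B_{n-1}(w_{n-1}+c_n)$ if step $n$ opens a rival box, and $a_n=0$ otherwise. Then
$$\sum_{m\le n}a_m=B_nw_n-\sum_{\text{rival steps }m\le n}B_{m-1}c_m-L.\tag{8}$$
Let $P$ be the realized payoff of $S$ from time $\sigma$ on, discounted to that time. If $S$ stops at $\sigma$, then $P=y(g_\sigma)$.

*The payoff of $S$.* Let $\Gamma_n$ be the sum of $D_{m-1}\big(c+(1-\beta)w_{m-1}\big)$ over the steps $m\le n$ that open $j$-boxes. Comparing increments shows that
$$D_nw_n-C_n=L+\sum_{m\le n}\beta^{k_m}a_m-\Gamma_n.\tag{9}$$
Consider
$$Y_n=D_n\big(Z_n-w_n+U^j(g_n,Z_n)\big)-\Gamma_n,\qquad Y_0=0.$$
At a $j$-step $w_n$ is unchanged, and the conditional expected increment of $Y$ is nonpositive by (2). At a rival step, $Z_n-w_n=(z^{k_n}-w_n)^+$ cannot rise. Neither can $U^j(g_n,Z_n)$, by A2 applied to $(h,L)$. Both are nonnegative, and $D_n$ does not rise.

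So $Y$ is a supermartingale, and $E[D_\sigma(Z_\sigma-w_\sigma)-\Gamma_\sigma]\le0$. Since $V(S)=E[D_\sigma P-C_\sigma]$, (9) gives
$$V(S)\le L+E\Big[\sum_{n\le\sigma}\beta^{k_n}a_n+\beta^{k_\sigma}B_\sigma(P-Z_\sigma)\Big].\tag{10}$$

*The payoff of $S'$.* On $F$ we have $z^\nu=L$ and $Z_\sigma=w_\sigma$. After the run, $S'$ then opens the same rival boxes as $S$ up to time $\sigma$. If $k_\sigma=\nu$, the two strategies coincide from there on. If $k_\sigma<\nu$, both stop, and $S'$ holds at least $P$. By (6) and (8),
$$V(S')\ge L+E\Big[\mathbf 1_F\,\beta^\nu\Big(\sum_{n\le\sigma}a_n+B_\sigma(P-Z_\sigma)\Big)\Big].\tag{11}$$

Subtracting (11) from (10) gives $V(S)-V(S')\le T_1+T_2+T_3$, where
$$T_1=E\sum_{n\le\sigma}(\beta^{k_n}-\beta^\nu)a_n,\qquad T_2=E\Big[\mathbf 1_{F^c}\,\beta^\nu\sum_{n\le\sigma}a_n\Big],$$
$$T_3=E\big[(\beta^{k_\sigma}-\mathbf 1_F\beta^\nu)B_\sigma(P-Z_\sigma)\big].$$

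*The term $T_1$.* Since $\beta^{k_n}-\beta^\nu=\sum_{k=k_n}^{\nu-1}\beta^k(1-\beta)$,
$$T_1=\sum_{k\ge0}\beta^k(1-\beta)\,E\Big[\mathbf 1_{\{k<\nu\}}\sum_{n\le\sigma:\ k_n\le k}a_n\Big].$$
Condition on $h^k$, with $k<\nu$. The inner sum covers the rival boxes that $S$ opens before it stops or opens its $(k+1)$-th $j$-box. These choices use no $j$-outcome outside $h^k$, so they form a strategy that starts at $h^k$ and opens only rivals.

All rival prices at $h^k$ are at most $L+\delta^k$. By Lemma 1 with $z=L+\delta^k$, and by (8), the inner sum has conditional expectation at most $\delta^k$. Thus
$$T_1\le E\sum_{k<\nu}\beta^k(1-\beta)\delta^k .$$

*The terms $T_2$ and $T_3$.* If $k_\sigma<\nu$, then $S$ has stopped and $P\le Z_\sigma$, so the integrand of $T_3$ is nonpositive. If $k_\sigma=\nu$ and the run fails, the integrand is zero.

There remains the event that $k_\sigma=\nu$ and the run succeeds, which is known to $S$ at time $\sigma$. On it, $U^j(g_\sigma,Z_\sigma)=0$ by (4), because $G^j(h^\nu)\le z^\nu$. Lemma 1 for all colors and the pair $(h,L)$, applied from time $\sigma$ on, then gives
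$$E[P-Z_\sigma\mid g_\sigma]\le\sum_{i\ne j}U^i(g_\sigma,Z_\sigma).$$
Let $g'$ be $h^\nu$ together with the rival outcomes that $S$ sees up to time $\sigma$, and let $\zeta=w_\sigma\vee(L+\delta^\nu)$. If $k_\sigma=\nu$, then $g'=g_\sigma$, and $\zeta\le Z_\sigma$ by (5). Since $U^i$ is nonnegative and nonincreasing in its second argument,
$$T_2+T_3\le E\Big[\mathbf 1_{F^c}\,\beta^\nu\Big(\sum_{n\le\sigma}a_n+B_\sigma\sum_{i\ne j}U^i(g',\zeta)\Big)\Big].$$
Given $h^\nu$, the rival steps up to time $\sigma$ form a strategy that starts at $h^\nu$ and opens only rivals. Apply Lemma 1 to it with $z=L+\delta^\nu$. Its final pair is $(g',\zeta)$, and $w_\sigma\le\zeta$. By (8), the inner bracket has conditional expectation at most $\delta^\nu$. Hence $T_2+T_3\le E[\beta^\nu\delta^\nu]$. ■

**Proof of Theorem 1.** (i) If $y(h)\ge\max_iG^i(h)$, Lemma 1 with $z=y(h)$ shows that no strategy earns more than $y(h)$. If $G^i(h)>y(h)$ for some $i$, then $U^i(h,y(h))>0$, so searching color $i$ alone beats stopping.

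(ii) Let $S_0$ be any strategy. Suppose that $S_k$ agrees with $S^*$ during the first $k$ runs. Construct $S_{k+1}$ by changing its continuation at the histories where $k$ runs have been completed. If $S^*$ stops there, stop. By (i) this loses nothing. Otherwise replace the continuation as in Lemma 3. This loses at most the bound of that lemma, multiplied by the current discount factor.

As there are finitely many boxes, $S_k=S^*$ for large $k$. By (5), $\delta^\nu=0$ in every failed run, and a successful run ends at step $\tau$. The losses therefore add up to at most $\Delta$. ■

**Proof of Corollaries 1 and 2.** Under A1\*, inequality (1) ends each run after one box. Thus $L_n=R^{j_n}(h_{n-1})$. All runs before the last have failed, so $\delta_n=0$ for $n<\tau$. This gives Corollary 1.

Without discounting, (5) and (7) give
$$\Delta=E\delta_\tau\le E(y_\tau-L_\tau)^+=EC_\tau .$$
Under A1\* with zero costs and $x^0\ge0$, all levels are positive, so $\Delta\le E[D_\tau y_\tau]=V(S^*)$. ■

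**Proof of Theorem 2.** If $S^*$ stops at once, it is optimal by Theorem 1(i). Otherwise, (7) and the fact that levels never rise give
$$V(S^*)=E\Big[\sum_{n=1}^\tau(D_{n-1}-D_n)L_n+D_\tau(y_\tau\wedge L_\tau)\Big]\ge E[y_\tau\wedge L_\tau].$$
Put $K=\bar x-(y_\tau\wedge L_\tau)\ge0$. Then $\bar x-V(S^*)\le EK$.

Let $S$ be any strategy. Along its path define
$$A_n=C_n+(1-D_n)\bar x .$$
Under either hypothesis of the theorem, $A_n$ is nondecreasing. Its next value is known before the next box is opened. The realized shortfall of $S$ is $T=A+D(\bar x-y)$, evaluated when $S$ stops, so $ET=\bar x-V(S)$.

Fix $s>0$ and put $z=\bar x-s$. Let $S^s$ follow $S$ but stop before any box that would raise $A$ above $s$. Give it $z$ as an additional outside option. Its shortfall is
$$T^s=A+D\min\{s,\bar x-y\},$$
evaluated when $S^s$ stops. Always $T^s\le2s$. If $T\le s$, no truncation occurs and $T^s\le T$. Hence $T^s/s\le\phi(s)$, where $\phi(s)=2$ for $s<T$ and $\phi(s)=T/s$ for $s\ge T$.

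Let $a=1/\rho$. I claim that
$$(1-a)\Pr(K>s)\le E(\phi(s)-a)^+.\tag{12}$$
If $x^0\ge0$, then $K\le\bar x$, so (12) is trivial for $z<0$. We may therefore assume that $z\ge0$ or that there is no discounting.

Let $\mathcal E$ be the event that $S^*$ reaches a history $h$ with $M(h)\le z$, and take the first such history. Since $L_\tau$ and $y_\tau$ are both values of $M$ along the path, $\{K>s\}\subseteq\mathcal E$.

Given $h$, run $S^s$ from its beginning, and charge it the usual cost and delay even for boxes already contained in $h$. Apply Lemma 1 to all colors and the pair $(h,z)$. A step at a box contained in $h$ leaves $(h_n,z_n)$ unchanged. It cannot raise $X_n$, because $z_n\ge0$ or there is no discounting. So $X$ remains a supermartingale.

Since $y(h)\le z$, the final value of $X$ is at least $\bar x-T^s$. Thus $E[T^s\mid h]\ge s$, and
$$(1-a)\Pr(\mathcal E)\le E\big[(T^s/s-a)\mathbf 1_{\mathcal E}\big]\le E(\phi(s)-a)^+ .$$
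This proves (12).

Now
$$\int_0^\infty(\phi(s)-a)^+ds=(2-a)T+\int_T^{T/a}\Big(\frac Ts-a\Big)ds=(1+\ln\rho)\,T=(\rho-1)\,T .$$
Integrating (12) over $s$ and using $1-a=(\rho-1)/\rho$ gives $EK\le\rho\,ET$. This is the asserted bound.

*Sharpness.* Let $\xi$ be a positive integer with $\Pr(\xi>n)=1/(n+1)$. Fix $m$ and put $H=\rho(m+2)$, $x^0=-H$ and $\bar x=0$. There is no discounting. Each box offers 0 (a success) or $-H$.

- There are $m$ red boxes of cost $\rho$. The $n$-th succeeds if and only if $\xi\le n$.
- There are $m+5$ green boxes of cost 1. The $n$-th succeeds if and only if $\xi\le n-5$.

For a single color it suffices to consider plans that open boxes until the first success or up to a fixed number.

To verify A2, I check (3) for all $h'$ and $z'$. If $x$ is determined by $h'$, then (3) is monotonicity in $z$. If $z'\vee x\ge0$, its left side is zero. In the remaining case $h'$ contains no success, since a success reveals $\xi$, and $x$ changes the searcher's knowledge from $\xi>n$ to $\xi>n+1$ for some $n$. This raises $\xi$ stochastically. The payoff of each plan is nonincreasing in $\xi$, so $U^i(h'x,z'\vee x)\le U^i(h',z'\vee x)\le U^i(h',z')$.

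Suppose that $n<m$ red boxes have failed and no green box has been opened. Put $b=n+1$. The next red box succeeds with probability $1/(b+1)$, so
$$G^{red}\ge R^{red}=-\rho(b+1)>-H.$$

Consider a searcher who holds $-(\rho b+4)>-H$ and opens up to $k+5$ green boxes. If $k\le n$, she cannot succeed. If $k>n$, put $v=(k+1)/b$. She succeeds with probability $1-1/v$, and her expected cost is
$$5+n+b\sum_{l=b}^{k}\frac1l\ \ge\ 4+b(1+\ln v).$$
The function $1+\ln v-\rho(1-1/v)$ has its minimum at $v=\rho$, where it is zero. So her cost is at least $4+\rho b(1-1/v)$. This is at least her expected gain, $(\rho b+4)(1-1/v)$. Hence
$$G^{green}\le-(\rho b+4)<G^{red}.$$

The rule therefore opens red boxes until one succeeds or none is left. Its shortfall is at least $\rho\sum_{l=1}^m1/l$. Opening only green boxes has shortfall at most $5+\sum_{l=1}^m1/l+H/(m+1)$. The ratio of these two quantities tends to $\rho$ as $m\to\infty$. ■

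**Proof of Proposition 1.** Under A1\*, $Q^i(h',z')\le0$ whenever $R^i(h)\le z$ and $(h',z')$ follows $(h,z)$. Also $Q^j(h,L)=0$ at the start of each run, and each run consists of one box. These facts suffice for the proofs of (6) and of Lemmas 1 and 3, with $G^i$ replaced by $R^i$ and all terms $U^i$ by zero, for strategies that open a bounded number of boxes.

Let $S_0$ be such a strategy, and construct $S_k$ as in the proof of Theorem 1. Each $S_k$ again opens a bounded number of boxes. On $\{\tau>k\}$ the best offer and all prices at $h_k$ are at most $L_1$, so by Lemma 1 the continuation of $S_k$ is worth at most $L_1$. Therefore
$$V(S_0)\le E\big[(D_\tau y_\tau+D_\tau\delta_\tau)\mathbf 1_{\{\tau\le k\}}\big]+L_1E\big[D_k\mathbf 1_{\{\tau>k\}}\big]-EC_{\tau\wedge k}.$$

On a path that never stops and has finite discounted cost, $D_k\to0$. Otherwise all but finitely many of its boxes would have $\beta^i=1$ and hence $c^i>0$, making the cost infinite. So the middle term tends to zero. Since $D_\tau y_\tau\ge x^0\wedge0$, monotone convergence in the other terms proves the bound for $S_0$.

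Finally, let $S$ be any strategy with finite expected discounted cost, and truncate it after $N$ steps. Fatou's lemma for the discounted offer and monotone convergence for the cost show that $V(S)$ is at most the lower limit of the truncated payoffs. The bound thus holds for $S$ as well. ■
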